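# Residual minimization over Krylov subspaces is NP-hard for the algebraic Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palitta's projected Newton-Kleinman method keeps its iterates in one Krylov subspace and minimizes the Riccati residual exactly along a search direction. We show that, unless P = NP, this minimization cannot be extended efficiently to the whole subspace, and we determine the order of the unavoidable loss. Consider an equation of order $n$ with $q$ outputs and $A+A^T\le-2\mu I<0$, and let $\gamma=\|B\|\|C\|/\mu$. If some positive semidefinite approximation from the subspace meets a tolerance $\varepsilon\le\mu^2/(4\|B\|^2)$, the Galerkin solution has residual norm at most $4\sqrt q\,(\|A\|/\mu)(1+\gamma)\varepsilon$. When the numbers of inputs and outputs may grow, it is NP-hard to achieve $n^k(1+\gamma)^{1-\delta}\varepsilon$ for any fixed $k,\delta>0$, even for symmetric $A$ with spectrum in $[-2,-1]$. For badly scaled equations with a single input and an unrestricted tolerance, even a factor $2^{n^k}$ is NP-hard to achieve. This holds with one output for the rational Krylov subspace with given shifts, and with two outputs for the extended Krylov subspace.

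## 1 Introduction

This paper concerns low-rank approximate solutions of the algebraic Riccati equation
$$\mathcal R(X):=AX+XA^T-XBB^TX+C^TC=0,\tag{1}$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{q\times n}$. In control and model reduction one needs the positive semidefinite solution that is *stabilizing*, meaning that $A-XBB^T$ is stable. See, e.g., [11].

For large $n$, the approximation is commonly taken from the set $\mathbb S(\mathcal K)$ of real symmetric matrices with range in a subspace $\mathcal K$. The standard choices are the extended Krylov subspace
$$\mathbf{EK}_m(A,C^T)=\operatorname{Range}[A^{-m}C^T,\dots,A^{m-1}C^T]\tag{2}$$
and the rational Krylov subspace
$$\mathbf K_m(A,C^T,\mathbf s)=\operatorname{Range}\Big[C^T,(A-s_2I)^{-1}C^T,\dots,\prod_{i=2}^m(A-s_iI)^{-1}C^T\Big].\tag{3}$$
An element of $\mathbb S(\mathcal K)$ can be selected by a Galerkin condition [9, 16], by a Petrov-Galerkin condition [1, 7], or by the RADI recursion [4]. Simoncini [15] analyzes the Galerkin solution and relates its error to its residual when the error is small.

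Palitta [13] showed that the whole inexact Newton-Kleinman iteration of [6] can also be carried out in one such space. He proved that the exact line search of Benner and Byers [5] is available there, so that each step minimizes $\|\mathcal R(X)\|_F$ along a segment of $\mathbb S(\mathcal K)$. He also showed that this norm can be evaluated from small projected matrices alone. This suggests enlarging the search, ideally to
$$\min_{X\in\mathbb S(\mathcal K)}\|\mathcal R(X)\|_F .\tag{4}$$
The result would be an analogue of GMRES, with a monotone residual and the earliest possible termination. For the Lyapunov equation, where $B=0$, problem (4) is a linear least squares problem and such methods exist [10, 12]. We know of no earlier result on its complexity for $B\ne0$.

We prove that (4) is NP-hard and determine how closely it can be approximated. Assume throughout that
$$\mu:=-\tfrac12\lambda_{\max}(A+A^T)>0,\qquad\text{and set}\qquad \kappa:=\frac{\|A\|}{\mu},\quad \gamma:=\frac{\|B\|\,\|C\|}{\mu}.$$
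For tolerances small enough to certify stability, the Galerkin residual is within a factor $O(\sqrt q\,\kappa(1+\gamma))$ of the best residual of a positive semidefinite matrix. Our main result is that, unless P = NP, no polynomial-time method lowers the exponent of $\gamma$, even for $\kappa\le2$, if $p$ and $q$ may grow. The lower bound covers every way of selecting an element of $\mathbb S(\mathcal K)$, including any polynomial-time refinement of the line search in [13].

The paper is organized as follows. Section 2 gives the upper bound and section 3 the matching lower bound. Section 4 treats single-input equations, where we also show that additional extended Krylov steps need not remove the difficulty. Our conclusions are in section 5, and a technical lemma is proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $[M;N]$ for vertical concatenation. Krylov subspaces are regarded as subspaces, so dependent spanning vectors are discarded. Complexity statements refer to rational data written in binary.

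## 2 The projected residual and the Galerkin solution

Both (2) and (3) have the form
$$\mathcal K=\operatorname{Range}\big(Q(A)^{-1}[C^T,AC^T,\dots,A^{\ell-1}C^T]\big).\tag{5}$$
For (2) we have $Q(z)=z^m$ and $\ell=2m$, and for (3) we have $Q(z)=\prod_{i=2}^m(z-s_i)$ and $\ell=m$.

Let $V$ be an orthonormal basis of $\mathcal K$, and put $T=V^TAV$, $B_V=V^TB$, $C_V=CV$ and $F=AV-VT$. By (5), $F$ has rank at most $q$. Let $\mathcal R_V$ be the Riccati operator with coefficients $T,B_V,C_V$. Since $V^TF=0$ and $\operatorname{Range}(C^T)\subseteq\mathcal K$,
$$\|\mathcal R(VYV^T)\|_F^2=\|\mathcal R_V(Y)\|_F^2+2\|FY\|_F^2 .\tag{6}$$
This is the formula used in [13, Section 3.2]. The Galerkin solution is $X_G=VY_GV^T$, where $Y_G\ge0$ solves $\mathcal R_V(Y_G)=0$.

We first record a standard energy estimate.

**Lemma 1.** *Let $X\ge0$ and $4\|B\|^2\|\mathcal R(X)\|\le\mu^2$. Then $X$ is stabilizing, and $x(t)=\exp(t(A-XBB^T)^T)x_0$ satisfies*
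$$\|x\|_{L^2(0,\infty)}\le\sqrt{2/\mu}\,\|x_0\|+\frac{2\|B\|}{\mu}(x_0^TXx_0)^{1/2}.$$
*If $\mathcal R(X)=0$, the right-hand side can be halved.*

*Proof.* With $u=B^TXx$ we have $\dot x=A^Tx-Bu$ and
$$\tfrac{d}{dt}\,x^TXx=x^T\mathcal R(X)x-\|Cx\|^2-\|u\|^2 .$$
On any finite interval $(0,t_1)$ this gives
$$\|u\|_{L^2}\le(x_0^TXx_0)^{1/2}+\|\mathcal R(X)\|^{1/2}\|x\|_{L^2}.$$
Since $\|e^{tA^T}\|\le e^{-\mu t}$, Young's inequality gives
$$\|x\|_{L^2}\le\frac{\|x_0\|}{\sqrt{2\mu}}+\frac{\|B\|}{\mu}\|u\|_{L^2}.$$
Combine the two inequalities and let $t_1\to\infty$. All trajectories are square integrable, so the closed-loop matrix is stable. $\square$

**Theorem 2.** *Let $4\|B\|^2\varepsilon\le\mu^2$. If some positive semidefinite $X_*\in\mathbb S(\mathcal K)$ satisfies $\|\mathcal R(X_*)\|_F\le\varepsilon$, then*
$$\|\mathcal R(X_G)\|_F\le4\sqrt q\,\kappa\,(1+\gamma)\,\varepsilon .$$

*Proof.* Write $X_*=VY_*V^T$ and $\Delta=\mathcal R_V(Y_*)$. By (6), $\|\Delta\|\le\varepsilon$ and $\sqrt2\|FY_*\|_F\le\varepsilon$. Lemma 1 applies to the projected equation with the same constants, because $T+T^T\le-2\mu I$ and $\|B_V\|\le\|B\|$. Hence $T_*=T-Y_*B_VB_V^T$ and $T_G=T-Y_GB_VB_V^T$ are stable.

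The difference $D=Y_G-Y_*$ satisfies $T_*D+DT_G^T=-\Delta$. Thus, for unit vectors $v$ and $w$,
$$w^TFDv=\int_0^\infty\big(e^{tT_*^T}F^Tw\big)^T\Delta\,\big(e^{tT_G^T}v\big)\,dt .$$
We have $\|F^Tw\|\le\|A\|$, $w^TFY_*F^Tw\le\|A\|\varepsilon$ and $\mu\le\|A\|$. By Lemma 1, the first trajectory has $L^2$ norm at most $(1+\sqrt2)\|A\|/\sqrt\mu$.

Comparison with the projected Lyapunov equation gives $\|Y_G\|\le\|C\|^2/(2\mu)$. So the second trajectory has $L^2$ norm at most $(1+\gamma)/\sqrt{2\mu}$. Therefore
$$\sqrt2\,\|FD\|\le(1+\sqrt2)\kappa(1+\gamma)\varepsilon .$$
Since $FD$ has rank at most $q$,
$$\|\mathcal R(X_G)\|_F=\sqrt2\|FY_G\|_F\le\varepsilon+(1+\sqrt2)\sqrt q\,\kappa(1+\gamma)\varepsilon,$$
which implies the claim. $\square$

## 3 A matching lower bound

We now show that the factor $\gamma$ in Theorem 2 is unavoidable for efficient methods.

**Theorem 3.** *Fix $m\ge1$. Let $\mathcal K$ be the space (2), or the space (3) with fixed shifts for which $Q$ has rational coefficients. There is a constant $k_0$ with the following property. From a 3-CNF formula with $N\ge2$ clauses and an integer $M\ge1$, one can construct in polynomial time rational matrices $A,B,C$ such that*

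- *$A$ is diagonal with spectrum in $[-2,-1]$, and $n,p,q\le N^{k_0}$;*
- *$\|B\|=1$, $\|C\|\le MN^{k_0}$ and $\operatorname{Range}(B)\subseteq\operatorname{Range}(C^T)$;*
- *if the formula is satisfiable, some positive semidefinite stabilizing $X\in\mathbb S(\mathcal K)$ has $\|\mathcal R(X)\|_F\le1/4$;*
- *otherwise, every $X\in\mathbb S(\mathcal K)$ has $\|\mathcal R(X)\|_F\ge MN^{-k_0}$.*

**Corollary 4.** *Let $\mathcal K$ be as in Theorem 3, and fix $k>0$ and $0<\delta\le1$. Unless P = NP, no polynomial-time algorithm returns an $X\in\mathbb S(\mathcal K)$ with*
$$\|\mathcal R(X)\|_F\le n^k(1+\gamma)^{1-\delta}\varepsilon$$
*on all inputs $(A,B,C,\varepsilon)$ that satisfy the hypotheses of Theorem 2. This remains true for symmetric $A$ with $\kappa\le2$.*

*Proof.* In Theorem 3 we have $\mu\ge1$ and $\gamma\le MN^{k_0}$. Satisfiable formulas give admissible inputs with $\varepsilon=1/4$. If $M$ is a sufficiently large fixed power of $N$, then $n^k(1+\gamma)^{1-\delta}\varepsilon<MN^{-k_0}$. Running the algorithm up to its time bound, and checking the range and the residual of its output, would decide 3-SAT. $\square$

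With this choice of $M$, all numerators and denominators in the construction are polynomially bounded. Thus (4) is strongly NP-hard, whether or not $X$ is required to be positive semidefinite or stabilizing. The instances also satisfy the inclusion $\operatorname{Ker}(C^TC)\subseteq\operatorname{Ker}(BB^T)$ considered in [13, Section 4].

The idea of the proof is to give one part of $C$ the large weight $M$. A small block of $X$ then contributes little to the residual directly, but it must solve an interpolation problem for the heavily weighted blocks of the residual to vanish. That interpolation problem encodes the formula.

In this section, $O(\cdot)$ hides factors bounded by a fixed power of $N$, independently of $M$. A *small* parameter is one that is at most a suitable fixed negative power of $N$.

### 3.1 An interpolation problem

We use the usual graph of a formula [8], with some isolated vertices added. Each clause gives a group of four vertices, namely a triangle for its three literals and one isolated vertex. Complementary literals are joined by edges.

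Put $r=2N$, so that there are $2r$ vertices. An independent set of size $r$ exists if and only if the formula is satisfiable. Such a set contains exactly two vertices of each group.

Define $2r\times2r$ matrices by
$$D_{12}=D_{23}=D_{34}=I,\qquad D_{14}=\operatorname{diag}(1,\dots,2r),\qquad D_{24}=0,$$
and let $D_{13}$ be the adjacency matrix. Let
$$J=I_N\otimes\begin{bmatrix}1&1&1&1\\1&2&3&4\end{bmatrix}.$$
The next lemma replaces independent sets by subspaces, in the spirit of the isotropic spaces of Bei et al. [2].

**Lemma 5.** *(a) If the formula is satisfiable, there are $Z_1,\dots,Z_4\in\mathbb R^{2r\times r}$ of norm $O(1)$ with $JZ_j=I$ and $Z_i^TD_{ij}Z_j=0$ for $i<j$.*

*(b) If orthogonal projectors $P_1,\dots,P_4$ of rank $r$ satisfy $\|P_iD_{ij}P_j\|\le\eta$ for all $i<j$, with $\eta$ small, then the formula is satisfiable.*

*Proof.* (a) Take an independent set of size $r$. The corresponding columns of $J$ form a block diagonal matrix with bounded inverse. Place this inverse in the corresponding rows of $Z_1=Z_3$, with zeros elsewhere. Define $Z_2=Z_4$ in the same way from the complementary set.

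(b) Orthogonal projectors of equal rank satisfy $\|P-P'\|=\|(I-P')P\|$. With $P=P_1$, the conditions on $D_{12},D_{23},D_{34}$ therefore give $P_3=P+O(\eta)$ and $P_4=I-P+O(\eta)$.

Hence $PD_{14}(I-P)=O(\eta)$, and so $PD_{14}-D_{14}P=O(\eta)$. The $(a,b)$ entry of this commutator is $(b-a)P_{ab}$, so the off-diagonal entries of $P$ are $O(\eta)$. As $P^2=P$, the matrix $P$ is within $O(\eta)$ of a diagonal zero-one matrix $P'$.

Now $\operatorname{trace}P'=r+O(\eta)$ and $P'D_{13}P'=O(\eta)$. By integrality, $P'$ describes an independent set of size $r$. $\square$

Next we write the $D_{ij}$ as products. Let $\Phi_1,\dots,\Phi_4\in\mathbb R^{12r\times2r}$ have one block row for each pair $i<j$. In that block row, $\Phi_i$ contains $I$, $\Phi_j$ contains $D_{ij}$, and the other two matrices vanish. Then $\Phi_i^T\Phi_j=D_{ij}$. Each $\Phi_j$ has an identity block, and we let $\Psi_j$ select one such block, so that $\Psi_j\Phi_j=I$.

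Fix distinct rational numbers $w_1,\dots,w_4$, $x_1,\dots,x_{\ell+4}$, $y_0,\dots,y_\ell$ in $(1,2)$ such that $Q$ vanishes neither at them nor at their negatives. Put $p=16r$ and
$$\Omega_0=\operatorname{diag}(w_1I_r,\dots,w_4I_r,\;w_1I_{12r}),\qquad H_0=[\mathbf 1\otimes I_r;\,0]\in\mathbb R^{p\times r},$$
where $\mathbf 1\in\mathbb R^4$. For $j\le4$ and a parameter $0<\theta\le1$, let $v_j=\big((x_j+w_i)^{-1}\big)_{i=1}^4$ and
$$L_j=\begin{bmatrix}I_{4r}&0\\0&I-\Phi_j\Psi_j\\0&J\Psi_j\end{bmatrix},\qquad G_j=\begin{bmatrix}v_j\otimes I_r\\0\\\theta^2I_r\end{bmatrix}.$$

**Lemma 6.** *(a) If the formula is satisfiable, there are matrices $U_j$ and a symmetric $\Omega=\Omega_0+O(\theta^2)$ such that*
$$(x_jI+\Omega)U_j=H_0,\qquad L_jU_j=G_j\qquad(j\le4).$$
*The implied factor does not depend on $\theta$.*

*(b) Let $\theta$ be a fixed negative power of $N$ and let $\eta$ be small. Suppose that $\Omega$ is symmetric, $\|H-H_0\|\le\eta$, and, for $j\le4$,*
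$$(x_jI+\Omega)U_j=H,\qquad \|(L_jU_j-G_j)u\|\le\eta(\|u\|+\|U_ju\|)\quad\text{for all }u.$$
*Then the formula is satisfiable.*

*Proof.* (a) With $Z_j$ from Lemma 5(a), put $U_j=[v_j\otimes I_r;\ \theta^2\Phi_jZ_j]$. Then $L_jU_j=G_j$, and
$$E_j:=H_0-(x_jI+\Omega_0)U_j=[0;\,-\theta^2(x_j+w_1)\Phi_jZ_j].$$
Let $U=[U_1,\dots,U_4]$ and $E=[E_1,\dots,E_4]$. The Cauchy matrix $[v_1,\dots,v_4]$ is nonsingular, so $U$ has full column rank and its pseudoinverse $U^+$ has norm $O(1)$. By Lemma 5(a), $U^TE$ is block diagonal and symmetric. Hence
$$\Omega=\Omega_0+EU^++(EU^+)^T-(U^+)^TU^TEU^+$$
is symmetric, equals $\Omega_0+O(\theta^2)$, and satisfies $(\Omega-\Omega_0)U=E$.

(b) Put $Z_j=\theta^{-2}[0,\Psi_j]U_j$. Up to errors $O(\eta)(\|u\|+\|U_ju\|)$, the hypothesis gives
$$U_ju=[v_j\otimes u;\ \theta^2\Phi_jZ_ju],\qquad JZ_ju=u .$$
The first relation implies $\|U_ju\|=O(\|u\|+\|Z_ju\|)$. The second then implies $\|u\|=O(\|Z_ju\|)$. Thus $Z_j$ has rank $r$, and the errors above are $O(\eta)\|Z_ju\|$.

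The symmetry of $\Omega$ and the definition of $v_j$ give
$$(x_i-x_j)U_i^TU_j=H^TU_j-U_i^TH,\qquad (x_i-x_j)v_i^Tv_j=\mathbf 1^Tv_j-v_i^T\mathbf 1 .$$
Evaluate the first identity on vectors $u,u'$ and subtract $u^Tu'$ times the second. For $i<j$ we obtain
$$|u^TZ_i^TD_{ij}Z_ju'|=O(\eta)\,\|Z_iu\|\,\|Z_ju'\|.$$
Lemma 5(b) now applies to the projectors onto the ranges of the $Z_j$. $\square$

Part (b) needs no bound on $\Omega$ or $U_j$. This is why the lower bound covers indefinite and non-stabilizing matrices as well.

### 3.2 Construction of the equation

*Proof of Theorem 3.* For $5\le j\le\ell+4$, set $L_j=I_p$ and $G_j=0$. Define
$$\pi(x)=\prod_{j=5}^{\ell+4}(x-x_j),\qquad \omega(x)=\prod_{\alpha=0}^{\ell}(x+y_\alpha),$$
and, for all $j\le\ell+4$,
$$F_j=\frac{\theta^2}{Q(x_j)}\big(x_j^{\ell-1}L_jH_0-\pi(x_j)G_j\big).$$

Partition the coordinates into a block $\mathsf b$ of size $p$, blocks $\mathsf e_0,\dots,\mathsf e_\ell$ of size $r$, and blocks $\mathsf h_1,\dots,\mathsf h_{\ell+4}$. The size of $\mathsf h_j$ is the number of rows of $L_j$. Let
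$$A=-\operatorname{diag}(\Omega_0-\theta I,\ y_0I,\dots,y_\ell I,\ x_1I,\dots,x_{\ell+4}I),\qquad B=[I_p;0].$$
With $\mathbf L=[L_1;\dots;L_{\ell+4}]$ and $\mathbf F=[F_1;\dots;F_{\ell+4}]$, let
$$C=\begin{bmatrix}\theta^2I_p&0&0\\0&\theta^2\,\mathbf 1^T\otimes I_r&0\\ \theta^2\mathbf L&\theta^2\,\mathbf 1^T\otimes\mathbf F&M\theta^{-2}I\end{bmatrix}.$$
For small $\theta$, the spectrum of $A$ lies in $[-2,-1]$ and $Q(A)$ is nonsingular.

*The subspace.* Put $e_\alpha=Q(-y_\alpha)/\omega'(-y_\alpha)$. Partial fractions give
$$\sum_\alpha\frac{e_\alpha}{x+y_\alpha}=\frac{Q(x)}{\omega(x)},\qquad \sum_\alpha e_\alpha\frac{(-y_\alpha)^i}{Q(-y_\alpha)}=0\quad(0\le i<\ell).$$
The range of $C^T$ consists of all vectors whose $\mathsf e$-blocks are equal. By (5) and a dimension count,
$$\mathcal K=\Big\{z:\ \sum_\alpha e_\alpha z_{\mathsf e_\alpha}=0\Big\}.$$

*The residual.* For symmetric $X$, write $R=\mathcal R(X)$ and
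$$\Omega=\Omega_0-\theta I+X_{\mathsf{bb}},\qquad K_j=X_{\mathsf h_j\mathsf b},\qquad W(x)=\omega(x)\sum_\alpha\frac{e_\alpha X_{\mathsf{be}_\alpha}}{x+y_\alpha}.$$
The matrix polynomial $W$ has degree less than $\ell$ exactly when $\sum_\alpha e_\alpha X_{\mathsf{be}_\alpha}=0$. Reading off blocks of (1) gives
$$R_{\mathsf h_j\mathsf b}=ML_j-K_j(x_jI+\Omega),\tag{7}$$
$$R_{\mathsf h_j\mathsf e_\alpha}=MF_j-(x_j+y_\alpha)X_{\mathsf h_j\mathsf e_\alpha}-K_jX_{\mathsf{be}_\alpha}.\tag{8}$$
It follows from (8) that
$$\omega(x_j)\sum_\alpha e_\alpha\Big(\frac{R_{\mathsf h_j\mathsf e_\alpha}}{x_j+y_\alpha}+X_{\mathsf h_j\mathsf e_\alpha}\Big)=MQ(x_j)F_j-K_jW(x_j).\tag{9}$$

*Satisfiable formulas.* In this part the implied factors do not depend on $\theta$. Take $\Omega$ from Lemma 6(a). It is positive definite for small $\theta$, and it determines $X_{\mathsf{bb}}=\theta I+O(\theta^2)$. Choose
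$$W(x)=\theta^2\big(x^{\ell-1}(xI+\Omega)-\pi(x)I\big)H_0 .$$
This polynomial has degree less than $\ell$ and corresponds to $X_{\mathsf{be}_\alpha}=W(-y_\alpha)/Q(-y_\alpha)=O(\theta^2)$. With $e=(e_\alpha)$, put
$$X_{\mathsf{ee}}=\theta\,(I-ee^T/e^Te)\otimes I_r .$$

Choose $K_j$ and then $X_{\mathsf h_j\mathsf e_\alpha}$ so that (7) and (8) vanish. Choose $X_{\mathsf{hh}}$ so that $R_{\mathsf{hh}}=0$, which is a Lyapunov equation with a diagonal coefficient. By Lemma 6(a) and the definition of $F_j$, the right-hand side of (9) is zero for every $j$. Hence $\sum_\alpha e_\alpha X_{\mathsf h_j\mathsf e_\alpha}=0$, and $X\in\mathbb S(\mathcal K)$.

The residual is supported on the $\mathsf b$- and $\mathsf e$-blocks. Let $A_1$ and $\Pi$ be the corresponding principal parts of $A$ and of the orthogonal projector onto $\mathcal K$. On these blocks,
$$X=\theta\Pi+O(\theta^2),\qquad R=\theta(A_1\Pi+\Pi A_1)+O(\theta^2).$$
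Since $A_1\le-I$, we can fix $\theta$ as a negative power of $N$ such that $\|R\|_F\le1/4$ and $V^TRV\le0$.

The matrix $A-XBB^T$ is block triangular. Its diagonal blocks are $-\Omega$ and a negative definite matrix, so it is stable. If $V$ starts with the columns of $B$ and $Y=V^TXV$, the same holds for $T_Y=T-YB_VB_V^T$. Finally,
$$T_YY+YT_Y^T=V^TRV-C_V^TC_V-YB_VB_V^TY\le0 ,$$
so $Y\ge0$ and $X\ge0$.

*The converse.* Keep $\theta$ as fixed above, and suppose that $X\in\mathbb S(\mathcal K)$ has $\|R\|_F<\eta M$ with $\eta$ small. After a slight perturbation of $X_{\mathsf{bb}}$, we may assume that all matrices $x_jI+\Omega$ are nonsingular. Put
$$\widetilde L_j=K_j(x_jI+\Omega)/M,\qquad S_j=(x_jI+\Omega)^{-1}W(x_j).$$
By (7) and (9),
$$\widetilde L_j=L_j+O(\eta),\qquad \widetilde L_jS_j=\theta^2\big(x_j^{\ell-1}L_jH_0-\pi(x_j)G_j\big)+O(\eta).\tag{10}$$

For $j\ge5$, this says that $S_j=\theta^2x_j^{\ell-1}H_0+O(\eta)$. Let $S(x)$ be the polynomial of degree less than $\ell$ that interpolates these $\ell$ values. Its coefficients are within $O(\eta)$ of those of $\theta^2x^{\ell-1}H_0$. Write its coefficient of $x^{\ell-1}$ as $\theta^2H$, so that $H=H_0+O(\eta)$.

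The polynomial $(xI+\Omega)S(x)-W(x)$ has degree at most $\ell$ and vanishes at the zeros of $\pi$. Comparing coefficients of $x^\ell$ shows that it equals $\theta^2\pi(x)H$. Thus, for $j\le4$,
$$S_j=S(x_j)-\theta^2\pi(x_j)U_j,\qquad U_j:=(x_jI+\Omega)^{-1}H .$$
Substitution into (10) gives $\widetilde L_jU_j=G_j+O(\eta)$. Hence, for all $u$,
$$\|(L_jU_j-G_j)u\|=O(\eta)(\|u\|+\|U_ju\|).$$
By Lemma 6(b), the formula is satisfiable. All claims follow for a sufficiently large $k_0$. $\square$

## 4 Equations with a single input

In section 3, $p$ and $q$ grow with the formula and the number of Krylov steps is fixed. Neither feature is needed for hardness if badly scaled data are admitted.

**Theorem 7.** *Fix an integer $k\ge1$. Consider equations (1) with $A$ diagonal and negative definite and with $p=1$, in either of the following settings, where $m$ is part of the input:*

1. *$q=1$ and $\mathcal K=\mathcal K'=\mathbf K_m(A,C^T,\mathbf s)$, with nonnegative real shifts given in the input;*
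2. *$q=2$, $\mathcal K=\mathbf{EK}_m(A,C^T)$ and $\mathcal K'=\mathbf{EK}_{m^k}(A,C^T)$.*

*Given also $\varepsilon>0$, it is NP-hard to distinguish between the following cases:*

- *some positive semidefinite stabilizing $X\in\mathbb S(\mathcal K)$ has $\|\mathcal R(X)\|_F\le\varepsilon$;*
- *every $X\in\mathbb S(\mathcal K')$ has $\|\mathcal R(X)\|_F>2^{n^k}\varepsilon$.*

The proof shows that a small residual determines $XB$, approximately, up to reflections of the zeros of a polynomial. This is the zero-flipping ambiguity of one-dimensional phase retrieval [3], whose use for an NP-hardness proof goes back to Sahinoglou and Cabrera [14].

*Proof.* We reduce from exact cover by 3-sets [8]. Take $N$ distinct triples whose union is the ground set, and assign the first primes to its elements. Let $a_i$ be the product over the $i$-th triple and $\tau$ the product over the ground set. An exact cover exists if and only if $\tau$ is a product of distinct $a_i$.

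Put $h=N+2$. In setting 1, let $m=h+3$ and $n=h+4$. In setting 2, let $m=h$ and $n=2m^k+h+1$. Here and in the Appendix, $O(\cdot)$ hides factors at most $2^{\mathrm{poly}(n)}$ that do not depend on the parameter $t$. We take $t=2^{-4n^{k_1}}$ with a sufficiently large constant $k_1\ge k$.

*The data.* Let $\beta_\sigma(x)=(\sigma-x)/(\sigma+x)$. On $(2,4]$, the function
$$\sigma\mapsto\frac{\beta_\sigma(1)}{\beta_\sigma(2)}=1+\frac{2\sigma}{(\sigma-2)(\sigma+1)}$$
decreases from $\infty$ to $9/5$. By bisection, choose rational $\sigma_i\in(2,4)$, $i\le N$, at which it is within $t^3$ of $a_i$. Set
$$\sigma_{N+1}=1+t^3,\qquad \sigma_{N+2}=2-2\tau t^3 .$$
The mutual distances of $\sigma_1,\dots,\sigma_h$ have reciprocals $O(1)$, and so do the distances of $\sigma_1,\dots,\sigma_N$ from $2$.

For $I\subseteq\{1,\dots,h\}$, put $f_I=\prod_{i\in I}\beta_{\sigma_i}$ and $a_I=\prod_{i\in I,\,i\le N}a_i$. The product $\beta_{\sigma_{N+1}}\beta_{\sigma_{N+2}}$ equals $t^3/6$ at $1$ and $\tau t^3/6$ at $2$, up to relative errors $O(t^3)$. Therefore
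$$f_I(1)/f_I(2)=a_I/\tau+O(t^3)\qquad\text{if }N+1,N+2\in I.\tag{11}$$

Index the coordinates by $0,\dots,n-1$. Let $x_0=t^{12}$ and $x_j=j$ for $j\ge1$, and set
$$A=-\operatorname{diag}(x_j),\qquad B=(t^{-7},0,\dots,0)^T,\qquad c=(t^7,t^{-4},t^{-4},1,\dots,1)^T .$$
Let $d_0(x)=\prod_{i\le h}(x+\sigma_i)$.

- In setting 1, take $C^T=c$ and the shifts $\sigma_1,\dots,\sigma_h,0,1/x_0$. Put $\vartheta=x_0$ and $\nu=1$.
- In setting 2, take $C^T=[c,\ t^6d_0(-A)^{-1}c]$. Put $\vartheta=0$ and $\nu=m^k$.

In setting 2, the second column of $C^T$ changes the residual by only $O(t^4)$. We therefore estimate residuals with $C^TC$ replaced by $cc^T$.

Identify a function $\varphi$ with the vector $(c_j\varphi(x_j))_j$, and let $d(x)=x^\nu(1+\vartheta x)d_0(x)$. In both settings, with $g$ ranging over real polynomials,
$$\mathcal K'=\Big\{\frac gd:\ \deg g\le n-2\Big\},\qquad \mathcal K\supseteq\Big\{\frac{g}{x(1+\vartheta x)d_0}:\ \deg g\le h+2\Big\}.\tag{12}$$
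In setting 2, this follows from division with remainder by $d_0$.

For symmetric $X$ and $z=XB$, row $0$ of $R=\mathcal R(X)$ is
$$R_{0j}=c_0\big(c_j-(x_j+w)z_j\big),\qquad w:=x_0+B^Tz.\tag{13}$$

*An exact cover exists.* Choose $I$ containing $N+1$ and $N+2$ with $a_I=\tau$. Put $f=f_I$ and $\rho=f(1)>0$. Then $\rho=O(t^3)$, $1/\rho=O(t^{-3})$, and $f(2)=\rho(1+O(t^3))$ by (11). Define
$$\varphi(x)=\frac{x-x_0}{x(1+\vartheta x)},\qquad \psi(x)=\frac{(x+\zeta)(1-\rho x)}{x(1+\vartheta x)},$$
where $\zeta$ is determined by $\psi(x_0)f(x_0)=1/\rho$. Since $f(x_0)=1+O(x_0)$, we have $\zeta=O(x_0/\rho)=O(t^9)$. Let
$$X=X'+\rho zz^T,\qquad z_j=c_j\psi(x_j)f(x_j),$$
$$X'_{ij}=c_ic_j\,\varphi(x_i)\varphi(x_j)\,\frac{1-f(x_i)f(x_j)}{x_i+x_j}.$$

For a single factor of $f$,
$$\frac{1-\beta_\sigma(x)\beta_\sigma(y)}{x+y}=\frac{2\sigma}{(\sigma+x)(\sigma+y)}.$$
By telescoping, $(1-f(x)f(y))/(x+y)$ is a sum of terms $\chi(x)\chi(y)$, where each $d_0\chi$ is a real polynomial of degree less than $h$. Hence $X\ge0$, and $X\in\mathbb S(\mathcal K)$ by (12).

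Since $\varphi(x_0)=0$ and $B^Tz=1/\rho$, we indeed have $XB=z$. The matrix $A-zB^T$ is triangular with negative diagonal, so $X$ is stabilizing.

For $i,j\ge1$ we have $\varphi(x_j)=1+O(t^{12})$ and
$$\psi(x_i)\psi(x_j)\big(1+\rho(x_i+x_j)\big)=1+O(t^6).$$
Since $c_j\le t^{-4}$ and $c_jf(x_j)=O(t^{-1})$, it follows that
$$R_{ij}=c_ic_j\big(O(t^{12})+O(t^6)f(x_i)f(x_j)\big)=O(t^4).$$
By (13), $R_{0j}$ is $O(t^8)$ for $j=0$, $O(t^6)$ for $j=1,2$, and $O(t^4)$ for $j\ge3$. Thus $\|R\|_F=O(t^4)$, which is at most $\varepsilon:=t^{15/4}$.

*The converse.* Suppose that $X\in\mathbb S(\mathcal K')$ has residual norm at most $2^{n^k}\varepsilon\le t^{7/2}$. By (12),
$$X_{ij}=\frac{c_ic_jP(x_i,x_j)}{d(x_i)d(x_j)},\qquad (XB)_j=\frac{c_jg(x_j)}{d(x_j)},$$
where the polynomials $P$ and $g$ have degree at most $n-2$ in each variable. The polynomial
$$d(x)d(y)-g(x)g(y)-(x+y)P(x,y)$$
has degree at most $n-1$ in each variable. Its value at $(x_i,x_j)$ is $R_{ij}d(x_i)d(x_j)/(c_ic_j)$. This is $O(t^{7/2})$, because $d(x_j)/c_j=O(1)$ for every $j$, including $j=0$.

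The $n$ nodes are at least $1/2$ apart, so all coefficients of this polynomial are $O(t^{7/2})$. Setting $y=-x$ gives, coefficientwise,
$$g(x)g(-x)=d(x)d(-x)+O(t^{7/2}).\tag{14}$$

Let $\xi=t^{1/(2n)}$. By Lemma 8 in the Appendix, there is a set $I$ such that
$$|g(j)/d(j)|=|f_I(j)|\,(1+O(\xi)),\qquad j=1,2.\tag{15}$$
Since $c_0c_1=c_0c_2=t^3$, equation (13) gives $(j+w)g(j)/d(j)=1+O(t^{1/2})$ for $j=1,2$. With $\lambda_j=1/|f_I(j)|\ge1$, we obtain $|j+w|=\lambda_j(1+O(\xi))$. In particular, $1+w$ and $2+w$ have the same sign, and
$$|\lambda_2-\lambda_1|=1+O(\xi)(\lambda_1+\lambda_2).\tag{16}$$
There are three cases.

- Suppose that $I$ contains neither $N+1$ nor $N+2$. Then $\lambda_j=O(1)$ and $\lambda_2-\lambda_1=\lambda_1(a_I-1)+O(t^3)$. This difference is zero if $I$ is empty. Otherwise $\lambda_1\ge5/3$ and $a_I\ge2$. Both possibilities contradict (16).
- Suppose that $I$ contains exactly one of them. Then one $\lambda_j$ is $O(1)$ and the other has reciprocal $O(t^3)$. This also contradicts (16).
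- Suppose that $I$ contains both. Dividing (16) by $\lambda_1$ and using (11) gives $a_I/\tau=1+O(\xi)$. As $a_I$ and $\tau$ are integers, they are equal.

Hence an exact cover exists. $\square$

Setting 2 has a consequence for termination. Let $m_*$ be the first extended Krylov step at which a positive semidefinite stabilizing approximation meets the tolerance. Unless P = NP, no polynomial-time method is guaranteed to meet that tolerance within $m_*^k$ steps. These instances have exponentially large $\kappa$ and $\gamma$, and their tolerance lies outside the range of Theorem 2.

## 5 Conclusions

Unless P = NP, the exact line search of the projected Newton-Kleinman method cannot be developed into a polynomial-time minimal residual method for the Riccati equation. For bounded $\kappa$ and tolerances $\varepsilon\le\mu^2/(4\|B\|^2)$, one dense projected Riccati solve loses a factor $O(\sqrt q\,(1+\gamma))$ against the best positive semidefinite approximation. It is NP-hard to lower the exponent of $\gamma$.

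These are worst-case statements and do not rule out useful residual reductions on particular problems. We have not determined the optimal exponent for fixed $p$ and $q$, or for larger tolerances.

## Appendix

We use the notation of section 4.

**Lemma 8.** *If a real polynomial $g$ of degree at most $n-2$ satisfies (14), then (15) holds for some $I\subseteq\{1,\dots,h\}$.*

*Proof.* We have
$$d(x)d(-x)=\pm x^{2\nu}(1-\vartheta^2x^2)\prod_{i\le h}(x^2-\sigma_i^2).$$
Surround the points $\pm\sigma_i$ by disjoint complex discs with a common radius that is at most $1/2$ and has reciprocal $O(1)$.

On the annulus $\xi\le|x|\le1/\xi$ with the open discs removed, $1/|d(x)d(-x)|=O(t^{-1})$. The perturbation in (14) is $O(t^{7/2}\xi^{-2n})=O(t^{5/2})$ there. So $g(x)g(-x)$ has no zero in this region. By Rouché's theorem, it has exactly one simple zero in each disc. Since it is even, these zeros form pairs $\pm\tilde\sigma_i$.

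In the disc around $\sigma_i$ we have $|x-\sigma_i|=O(|d(x)d(-x)|)$. Hence $\tilde\sigma_i=\sigma_i+O(t^{7/2})$.

For each $i$, exactly one of $\pm\tilde\sigma_i$ is a zero of $g$, and it is simple. Let $I=\{i:\ g(\tilde\sigma_i)=0\}$. Every other zero of $g$ has modulus below $\xi$ or above $1/\xi$. For $j=1,2$, such a zero contributes a factor $1+O(\xi)$ to $|g(j)/g(-j)|$. Since $1/|j-\sigma_i|=O(t^{-3})$, we obtain
$$\Big|\frac{g(j)}{g(-j)}\Big|=(1+O(\xi))\prod_{i\in I}|\beta_{\sigma_i}(j)|\prod_{i\notin I}|\beta_{\sigma_i}(j)|^{-1}.$$
Also $1/|d(j)d(-j)|=O(t^{-3})$, so (14) gives
$$\frac{|g(j)g(-j)|}{d(j)^2}=(1+O(t^{1/2}))\prod_{i\le h}|\beta_{\sigma_i}(j)|.$$
Multiplying the last two relations and taking square roots proves (15). $\square$
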